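# QUASI-INVARIANT MEASURES AND D'ALEMBERT'S FUNCTIONAL EQUATION ON TOPOLOGICAL GROUPS OF SLOW GROWTH

Claude

*Autonomous unpublished manuscript*

Much of the theory of the equation

$$f(xy)+f(xy^{-1})=2f(x)f(y),\qquad x,y\in G \qquad \ldots(\mathrm A)$$

on a locally compact group $G$ rests on Haar measure. We show that a growth condition can replace local compactness. Suppose that the topology of $G$ is given by left invariant pseudometrics with the following property. For some neighbourhood $V$ of the identity, the products of $n$ elements of $V$ whose partial products stay in the unit ball can be covered by $\exp(Cn/\log^2 n)$ sets of diameter $n^{-1/2}$. Then each of the corresponding completions carries a probability measure whose translates vary continuously in norm, and a quasi-invariant one if $G$ is separable. The spectral theorem for bounded self-adjoint solutions of (A) follows. For abelian groups, $C^n$ sets of diameter $1/n$ covering all sums of $n$ elements of $V$ are enough, and this condition characterizes the nuclear groups. The bound $\exp(n^{1+\epsilon})$ is not enough.

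## 1. INTRODUCTION

Building on the work of Kannappan[7], Kulkarni[9] showed that continuous solutions of (A) extend from subgroups of locally compact abelian groups. He also solved (A) on certain infinite products, which need not be locally compact. This raises the question of which property, common to such products and to locally compact groups, is responsible for their harmonic analysis.

By theorems of Weil and Mackey, a Polish group with a quasi-invariant probability measure is locally compact. In general, therefore, a measure has to be sought on a completion. Such measures are known for nuclear spaces (Gaussian measures), for loop groups (Malliavin and Malliavin[12]) and for diffeomorphism groups (Shavgulidze[16]). These constructions use a linear or differentiable structure. In the abelian case, Banaszczyk[3] extended much of duality theory to nuclear groups, which are defined through auxiliary vector spaces. Mityagin[14] characterized nuclear spaces by the metric entropy of neighbourhoods, but the direct analogue of his criterion fails for groups (Remark 6.3).

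In section 3 we prove the main result, which constructs measures from covering numbers alone. It assumes neither commutativity nor a Lie structure. In section 4 we apply the measures to (A). In section 5 we show that, for abelian groups, the existence of these measures, nuclearity and at most exponential growth are all equivalent. Section 6 contains examples, and shows that the exponent $1$ of $n$ in our growth bounds cannot be increased.

Two classical ideas enter section 3. One is that subexponential growth produces almost invariant sets (Adel'son-Vel'skii and Shreider[1]). The other is the use of matchings to construct invariant means (Maak[11]; see also Schneider and Thom[15]). The new step is to apply the first idea at infinitely many scales, so that all the almost invariant sets lie in one small totally bounded set.

## 2. PRELIMINARIES

Throughout, $G$ is a Hausdorff topological group with identity $e$, and 'neighbourhood' means neighbourhood of $e$. Measures are Radon measures, with the total variation norm.

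A *length* on $G$ is a continuous function $|\cdot|\geq0$ with $|e|=0$, $|g^{-1}|=|g|$ and $|gh|\leq|g|+|h|$. Diameters refer to the pseudometric $d(g,h)=|g^{-1}h|$. The separated completion of $(G,d)$ is denoted by $X$, and $G$ acts on $X$ from the left by isometries. A family of lengths is *basic* if every neighbourhood contains the unit ball $\{|g|\leq1\}$ of some member.

For a length and a symmetric neighbourhood $V$, put

$$B(n,t)=\{v_1\cdots v_n:\ v_i\in V,\ |v_1\cdots v_i|\leq t\ \text{ for } i=1,\ldots,n\}.$$

These sets increase with $n$ and $t$.

*Definition 2.1*—A length is *slow* if there are $V$ and $C$ such that, for all large $n$, the set $B(n,1)$ is covered by at most $\exp(Cn/\log^2n)$ sets of diameter at most $n^{-1/2}$. The group $G$ is of *slow growth* if it has a basic family of slow lengths.

*Definition 2.2*—A probability measure $\mu$ on $X$ is *admissible* if $\|g\mu-\mu\|\to0$ as $g\to e$ in $G$. We say that $G$ satisfies condition (H) if it has a basic family of lengths such that, for each member and each $\epsilon>0$, there is an admissible measure concentrated in the closed $\epsilon$-ball of $X$ about $e$.

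*Remark 2.3* : Let $\mathcal D$ be the set of real solutions of (A), continuous or not, with $f(e)=1$ and $|f|\leq1$. It is compact under pointwise convergence. By Davison[5], every solution with $f(e)=1$ has the form $\frac12\operatorname{tr}\rho$ for a homomorphism $\rho:G\to SL_2(\mathbb C)$.

Let $f\in\mathcal D$. If $\rho$ is irreducible, then $\rho(G)$ spans the matrix algebra, so $\rho$ is bounded and hence unitarizable. Otherwise $f=(\chi+\chi^{-1})/2$ for a homomorphism $\chi$, which must have modulus $1$. In both cases $f$ is positive definite and $f(xy)=f(yx)$.

*Remark 2.4* : For symmetric convex subsets $Y,Z$ of a vector space, let $d_k(Y,Z)$ be the infimum of those $t>0$ for which $Y\subset tZ+L$ for some subspace $L$ of dimension less than $k$. An abelian group $G$ is *nuclear* (Banaszczyk[3], (7.1)) if, for every neighbourhood $U$, every $c>0$ and every $m\in\mathbb N$, there are a vector space $E$, symmetric convex sets $Y,Z\subset E$, a subgroup $K\subset E$ and a homomorphism $\phi:K\to G$ such that

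$$d_k(Y,Z)\leq ck^{-m}\ \ (k\geq1),\qquad \phi(K\cap Y)\text{ is a neighbourhood},\qquad \phi(K\cap Z)\subset U.$$

We use two facts about nuclear groups. Continuous characters of subgroups extend continuously to the whole group ([3], (8.3)). There is a base of quasi-convex neighbourhoods ([3], (8.5)). Here $U$ is *quasi-convex* if $U=\{g:\operatorname{Re}\chi(g)\geq0\text{ for all }\chi\in U^\circ\}$, where $U^\circ$ is the set of continuous characters with $\operatorname{Re}\chi\geq0$ on $U$.

*Remark 2.5* : The half-densities $u\sqrt\lambda$, where $\lambda$ is a finite measure on $X$ and $u\in L^2(\lambda)$ is real, form a Hilbert space on which $G$ acts by linear isometries. The square of a half-density is a measure, and

$$\|\sqrt\alpha-\sqrt\beta\|^2\leq\|\alpha-\beta\|,\qquad \|\xi^2-\eta^2\|\leq\|\xi-\eta\|\,\|\xi+\eta\|.$$

The next lemma is a form of the argument of Alaoglu and Birkhoff[2].

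*Lemma 2.6*—Let $G$ act on a Hilbert space by linear isometries, with no continuity assumed. Let $\mathcal W$ be a filter base of subsets of $G$ such that every $W\in\mathcal W$ contains $W'W'$ for some $W'\in\mathcal W$. For a vector $\xi$, let $C_W$ be the closed convex hull of $W\xi$. Then there is $\eta\in\bigcap_W C_W$ such that $\|g\eta-\eta\|\to0$ along $\mathcal W$.

PROOF : Let $\xi_W$ be the point of least norm in $C_W$, and let $s=\sup_W\|\xi_W\|$. For $\zeta\in C_W$ we have $\|\zeta-\xi_W\|^2\leq\|\zeta\|^2-\|\xi_W\|^2$. Hence the net $(\xi_W)$ converges to a vector $\eta\in\bigcap C_W$ of norm $s$.

If $W'W'\subset W$ and $g\in W'$, then $g\eta\in C_W$. Both $\eta$ and $g\eta$ then lie within $(s^2-\|\xi_W\|^2)^{1/2}$ of $\xi_W$, and this number tends to $0$.

## 3. MEASURES ON GROUPS OF SLOW GROWTH

*Theorem 3.1*—Let $|\cdot|$ be a slow length on $G$ and let $\epsilon>0$. Then $X$ carries an admissible measure concentrated in the closed $\epsilon$-ball about $e$. In particular, every group of slow growth satisfies (H).

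PROOF : *Step 1. Choice of scales.* For a large integer $L_0$ define

$$n_j=\lceil L_j^{9/20}\rceil,\qquad L_{j+1}=2n_jL_j,\qquad r_j=L_j^{-1/2},\qquad h_j=CL_{j+1}/\log^2L_{j+1}.$$

Since $L_j\geq2^jL_0$, the sum $\sigma=\sum_j n_jr_j$ tends to $0$ as $L_0\to\infty$. Fix $L_0$ so that $3\sigma\leq\min(1,\epsilon)$ and the covering bound of Definition 2.1 holds for $n\geq L_0$.

We have $n_0\cdots n_j=L_{j+1}/(2^{j+1}L_0)$, and so

$$\frac{h_j}{n_0\cdots n_j}=\frac{2^{j+1}CL_0}{\log^2L_{j+1}}.$$

These numbers are summable, because $\log L_j\geq(29/20)^j\log L_0$ and $(29/20)^2>2$. Hence the numbers $\kappa_j=\sum_{i\geq j}h_i/(n_j\cdots n_i)$ are finite, and

$$n_j\kappa_j=h_j+\kappa_{j+1}. \qquad \ldots(1)$$

*Step 2. Passing from one scale to the next.* Put

$$t_j=r_0+2\sum_{i<j}n_ir_i\leq1,\qquad V_j=\{g\in B(L_j,t_j):|g|\leq r_j\}.$$

Every $V_j$ contains $e$, and $V_0$ is a neighbourhood. We claim that there are finite sets $F_j$ with

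$$V_j^{\,n_j}\subset F_jV_{j+1},\qquad \#F_j\leq e^{h_j}. \qquad \ldots(2)$$

The elements of $V_j^{\,n_j}$ have length at most $n_jr_j$ and belong to $B(n_jL_j,\,t_j+n_jr_j)\subset B(L_{j+1},1)$. So $V_j^{\,n_j}$ splits into at most $e^{h_j}$ pieces of diameter at most $r_{j+1}$. Let $F_j$ consist of one point from each piece.

If $g$ lies in the piece of $p\in F_j$, then $|p^{-1}g|\leq r_{j+1}$. Write $p^{-1}g$ as the inverse of the word for $p$ followed by the word for $g$. This word has $L_{j+1}$ letters. Each of its partial products is $p^{-1}w$, where $w$ is $e$ or a partial product of one of the two original words. Its length is therefore at most $t_j+2n_jr_j=t_{j+1}$. Thus $p^{-1}g\in V_{j+1}$, which proves (2).

By (2) and induction,

$$V_0^{\,n_0}V_1^{\,n_1-1}\cdots V_j^{\,n_j-1}\subset F_0\cdots F_jV_{j+1}.$$

Let $R$ be the union over $j$ of the sets on the left. For each $j$, every point of $R$ is within $\sum_{i>j}n_ir_i$ of the finite set $F_0\cdots F_j$. So the closure $\bar R$ of $R$ in $X$ is compact. It lies in the $\sigma$-ball about $e$.

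*Step 3. Almost invariant subsets of $R$.* Choose an integer $M$ with $e^{\kappa_0/M}\leq9/8$, and a neighbourhood $W$ with $W^M\subset V_0$.

Fix $J\geq1$. Call a set *separated* if its distinct points are more than $2r_J$ apart, and let $P(A)$ be the largest size of a separated subset of $A$. The function $P$ is monotone, subadditive and left invariant. By downward induction on $j$, we find non-empty sets $A_j\subset V_j^{\,n_j-1}\cdots V_{J-1}^{\,n_{J-1}-1}$ with

$$P(V_jA_j)\leq e^{\kappa_j}P(A_j)<\infty. \qquad \ldots(3)$$

Take $A_J=\{e\}$, for which $P(V_JA_J)=1$. Given $A_{j+1}$, relations (1) and (2) give

$$P(V_j^{\,n_j}A_{j+1})\leq e^{h_j}P(V_{j+1}A_{j+1})\leq e^{n_j\kappa_j}P(A_{j+1}).$$

Hence $P(V_j^{m+1}A_{j+1})\leq e^{\kappa_j}P(V_j^mA_{j+1})$ for some $0\leq m<n_j$. The set $A_j=V_j^mA_{j+1}$ satisfies (3).

Finally, $P(W^MA_0)\leq e^{\kappa_0}P(A_0)$. The same argument gives a set $A=W^mA_0\subset R$ with

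$$P(WA)\leq\tfrac98P(A). \qquad \ldots(4)$$

Note that $W$ and $R$ do not depend on $J$.

*Step 4. An almost invariant measure.* Let $T\subset A$ be separated with $\#T=P(A)$, and let $\mu_J$ be the uniform probability measure on $T$. Let $g\in W$. Form the bipartite graph with parts $T$ and $gT$, joining two points when their distance is at most $2r_J$.

An independent set of this graph is a separated subset of $WA$, so by (4) it has at most $\frac98\#T$ points. By König's theorem there is a matching with at least $2\#T-\frac98\#T=\frac78\#T$ edges. Therefore, if $u$ is a Lipschitz function on $X$ with $|u|\leq1$,

$$\Big|\int u\,d(g\mu_J)-\int u\,d\mu_J\Big|\leq\tfrac14+2r_J\operatorname{Lip}(u).$$

All the $\mu_J$ live on the compact set $\bar R$, so a subsequence converges weakly to a probability measure $\mu$ on $\bar R$. Since $r_J\to0$, we obtain $\|g\mu-\mu\|\leq\frac14$ for all $g\in W$.

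*Step 5. Continuity.* Apply Lemma 2.6 to the half-density $\sqrt\mu$ and the filter of neighbourhoods. It gives $\eta$ in the closed convex hull of $W\sqrt\mu$ with $\|g\eta-\eta\|\to0$ as $g\to e$. By Remark 2.5, $\|\eta-\sqrt\mu\|\leq\frac12$. Hence $\eta\neq0$, and the measure $\eta^2/\|\eta\|^2$ is admissible. Every $g\sqrt\mu$ with $g\in W$ is concentrated in the closed ball of radius $r_0+\sigma\leq\epsilon$, and therefore so is $\eta$.

*Corollary 3.2*—Let $G$ be of slow growth.

(i) $G$ is topologically isomorphic to a group of unitary operators with the strong topology.

(ii) If $G$ is separable, its completion for any slow length carries a probability measure which is quasi-invariant under $G$.

PROOF : (i) Take a slow length and an admissible $\mu$ concentrated in the $\frac13$-ball. The representation generated by $\sqrt\mu$ is strongly continuous, and

$$\psi(g)=\langle g\sqrt\mu,\sqrt\mu\rangle\quad\text{vanishes for }|g|>1. \qquad \ldots(5)$$

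Complexify these representations and take their direct sum over a basic family.

(ii) Let $\mu$ be admissible, let $(g_i)$ be dense in $G$, and put $\nu=\sum_{i\geq1}2^{-i}g_i\mu$. If $\nu(N)=0$, then $g\mu(N)=0$ for all $g$ by norm continuity. Hence $g\nu(N)=0$ for all $g$.

## 4. D'ALEMBERT'S FUNCTIONS ON GROUPS SATISFYING (H)

*Proposition 4.1*—Let $G$ satisfy (H), and let $\pi$ be a strongly continuous unitary representation of $G$. Let $\xi$ be a vector, and let $\mathcal C$ be the closed convex hull of $\pi(G)\xi$. For each $\epsilon>0$ there are $\xi'\in\mathcal C$ and a function $q\geq0$ on $G$, tending to $0$ at $e$, such that

$$\|\xi'-\xi\|\leq\epsilon,\qquad \pi(g)\xi'-\xi'\in q(g)(\mathcal C-\mathcal C)\quad(g\in G).$$

PROOF : Choose a length as in (H) such that $\|\pi(g)\xi-\xi\|\leq\epsilon$ for $|g|\leq1$. Apply Lemma 2.6 to the balls $\{|g|\leq r\}$, $0<r\leq\frac12$. For the resulting vector $\eta$, the map $g\mapsto\pi(g)\eta$ is uniformly continuous for $d$. It extends to a continuous equivariant map $\Phi:X\to\mathcal C$, and $\|\Phi(x)-\xi\|\leq\epsilon$ when $d(x,e)<\frac12$.

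Let $\mu$ be admissible and concentrated in the $\frac14$-ball, and put $\xi'=\int\Phi\,d\mu$. Then $\pi(g)\xi'-\xi'=\int\Phi\,d(g\mu-\mu)$. The Jordan decomposition of $g\mu-\mu$ gives the assertion with $q(g)=\frac12\|g\mu-\mu\|$.

*Theorem 4.2*—Let $G$ satisfy (H). Let $\nu$ be a probability measure on $\mathcal D$ such that $\psi(x)=\int f(x)\,d\nu(f)$ is continuous. Then there are compact equicontinuous subsets of $\mathcal D$ of measure arbitrarily close to $1$.

PROOF : By Remark 2.3, $\psi$ is positive definite. Write $\psi(x)=\langle\pi(x)\xi,\xi\rangle$ with $\pi$ strongly continuous and $\xi$ cyclic. Put $\hat x(f)=f(x)$. Each $f\in\mathcal D$ satisfies

$$\Big|\sum c_if(x_i)\Big|^2\leq\sum c_i\bar c_jf(x_j^{-1}x_i).$$

Hence $\pi(x)\xi\mapsto\hat x$ extends to a linear contraction $Q$ into $L^2(\nu)$. It maps $\mathcal C$ to functions bounded by $1$. Since $f(xy)+f(x^{-1}y)=2f(x)f(y)$, we have

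$$Q\pi(x)\zeta+Q\pi(x^{-1})\zeta=2\hat x\,Q\zeta$$

for $\zeta=\pi(y)\xi$, and hence for all $\zeta$.

Take $\xi'$ and $q$ from Proposition 4.1, and put $u=Q\xi'$. For each $x$ we get

$$|(\hat x-1)u|\leq q(x)+q(x^{-1})\quad\text{almost everywhere.}$$

Since $\|u-1\|_2\leq\epsilon$, the set $\Omega=\{|u|\geq\frac12\}$ has measure at least $1-4\epsilon^2$. For each $x$, the closed set

$$\{f:1-f(x)\leq2q(x)+2q(x^{-1})\}$$

contains almost all of $\Omega$. It therefore contains the support of $\nu|_\Omega$. This support is compact, has measure at least $1-4\epsilon^2$, and is equicontinuous at $e$. Its members are positive definite, so it is equicontinuous everywhere.

*Corollary 4.3*—Let $G$ be of slow growth. Let $F$ be a weakly continuous solution of (A) whose values are self-adjoint contractions of a Hilbert space, with $F(e)=I$. Then

$$F(x)=\int_{\mathcal D}f(x)\,dE(f)$$

for a regular spectral measure $E$. Each measure $\langle E(\cdot)\xi,\xi\rangle$ is concentrated on a $\sigma$-compact set of continuous solutions.

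PROOF : By (A), each product $F(x)F(y)$ is self-adjoint, so the operators $F(x)$ commute. The spectrum of the $C^*$-algebra which they generate embeds in $\mathcal D$. The spectral theorem gives $E$, and Theorem 4.2 gives the last assertion.

*Remark 4.4* : For locally compact abelian groups, representations of this kind go back to Maltese[13]. Theorem 4.2 is modelled on the theorem of Minlos. For nuclear abelian groups it corresponds to Banaszczyk's Bochner theorem ([3], section 12).

*Remark 4.5* : Proposition 4.1 also shows that every probability preserving near-action of a Polish group of slow growth has a spatial model. By Theorem 2.2 of Glasner, Tsirelson and Weiss[6], it suffices that the functions whose translates are continuous in $L^\infty$ be dense in $L^2$. If $\xi\in L^\infty$, then $\mathcal C$ is bounded in $L^\infty$, so $\xi'$ is such a function. This property was proved by Mackey for locally compact groups, and by Kwiatkowska and Solecki[10] for isometry groups of locally compact separable metric spaces.

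## 5. ABELIAN GROUPS

In this section $G$ is abelian and written additively. We write $V^{(n)}$ for the sum of $n$ copies of $V$, and $kV$ for $\{kv:v\in V\}$. A map $\iota$ from a neighbourhood $W$ to a vector space is *locally additive* if $\iota(g+h)=\iota g+\iota h$ whenever $g,h,g+h\in W$.

The first lemma uses the partial colouring method of Beck[4].

*Lemma 5.1*—Fix a length on $G$. Suppose that there are a neighbourhood $V$ and a constant $C$ such that, for all large $n$, the set $V^{(n)}$ is covered by $C^n$ sets of diameter at most $1/n$. Then the length is slow.

PROOF : Take $M$ large, and replace $V$ by a symmetric neighbourhood whose $M$-fold sum lies in $V$. Then there is $n_0$ such that, for $n\geq n_0$, the set $V^{(n)}$ is covered by $e^{n/10}$ sets of diameter at most $M/n$.

Let $v_1,\ldots,v_n\in V$, where $n\geq n_0$. At least $2^ne^{-n/10}$ subsets of $\{1,\ldots,n\}$ have their sums in one covering set. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements, so two of these subsets differ in more than $n/4$ places. Thus there are $\epsilon_i\in\{0,\pm1\}$, more than a quarter of them non-zero, with $|\sum\epsilon_iv_i|\leq M/n$.

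Fix $m\geq n_0$. Repeat this procedure on the indices with $\epsilon_i=0$ until fewer than $m$ remain. Their number decreases by a factor of at most $3/4$ each time, so the final coefficients satisfy $|\sum\epsilon_iv_i|\leq4M/m$. After changing all signs if necessary, at most half of the coefficients equal $-1$. Now

$$\sum v_i=2\sum_{\epsilon_i=-1}v_i+\sum_{\epsilon_i=0}v_i+\sum\epsilon_iv_i.$$

Hence, for $n\geq m$, every point of $V^{(2n)}$ is within $4M/m$ of $2V^{(n)}+V^{(m)}$. By induction, every point of $V^{(2^km)}$ is within $2^{k+2}M/m$ of

$$V^{(m)}+2V^{(m)}+\cdots+2^kV^{(m)}.$$

Covering each copy of $V^{(m)}$ separately, we cover $V^{(2^km)}$ by $e^{(k+1)m}$ sets of diameter at most $10\cdot2^kM/m$.

Take $m=16^k$ and $32^{k-1}<n\leq32^k$. Then $V^{(n)}$ is covered by $\exp O(n^{4/5}\log n)$ sets of diameter $O(n^{-3/5})$. So the length is slow.

The proof of the next lemma resembles the Cramér–Rao inequality: a shift which hardly changes a distribution cannot be much larger than its standard deviation.

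*Lemma 5.2*—Let $G$ satisfy (H). Let $\iota$ be a locally additive map from a neighbourhood $W$ into the unit ball of a real Hilbert space $\mathcal H$. Then $\iota=S\iota'$ on a smaller neighbourhood, where $S$ has Hilbert–Schmidt norm at most $1$ and $\iota'$ is again locally additive with values in the unit ball.

PROOF : Choose a length as in (H) whose unit ball lies in $W$. If $|g|\leq1/n$, then $n\,\iota g=\iota(ng)$, so $\|\iota g\|\leq1/n$. Hence $\iota$ is uniformly continuous on $\{|g|<\frac12\}$, and it extends to the open $\frac12$-ball of $X$. The extension satisfies $\iota(g+x)=\iota g+\iota x$ for $|g|\leq\frac15$ and $d(x,0)\leq\frac15$.

Let $\mu$ be admissible and concentrated in the $\frac15$-ball. Define a positive operator $S$ by

$$\|S\zeta\|^2=\int\langle\iota x,\zeta\rangle^2\,d\mu(x).$$

Then $\operatorname{tr}S^2=\int\|\iota x\|^2d\mu\leq1$.

Let $W_1$ be the neighbourhood defined by $|g|\leq\frac15$ and $\|g\mu-\mu\|<\frac12$. Take $g\in W_1$, $\zeta\in\mathcal H$ and $s>\|S\zeta\|$. The set $\Omega=\{x:|\langle\iota x,\zeta\rangle|\leq2s\}$ has $\mu(\Omega)\geq\frac34$ by Chebyshev's inequality, and so $g\mu(\Omega)>\frac12$. Thus some $x$ in the $\frac15$-ball has both $x\in\Omega$ and $g+x\in\Omega$. This gives $|\langle\iota g,\zeta\rangle|\leq4s$, and hence

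$$|\langle\iota g,\zeta\rangle|\leq4\|S\zeta\|\quad\text{for all }\zeta.$$

It follows that $\iota g=S\iota'g$ for a unique $\iota'g\in(\ker S)^\perp$, and that $\|\iota'g\|\leq4$. By uniqueness, $\iota'$ is locally additive. It is bounded by $1$ on any neighbourhood whose fourfold sum lies in $W_1$.

*Theorem 5.3*—For a Hausdorff abelian topological group $G$, the following are equivalent :

(i) $G$ is nuclear.

(ii) $G$ has a basic family of lengths with the following property. For each member and each $\theta>0$, there is a neighbourhood $V$ such that $V^{(n)}$ is covered by $\exp(n^\theta)$ sets of diameter at most $1/n$, for all large $n$.

(iii) $G$ has a basic family of lengths with the following property. For each member, there are a neighbourhood $V$ and a constant $C$ such that $V^{(n)}$ is covered by $C^n$ sets of diameter at most $1/n$, for all large $n$.

(iv) $G$ is of slow growth.

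(v) $G$ satisfies (H).

PROOF : (i) $\Rightarrow$ (ii) : For a quasi-convex neighbourhood $U$, put $|g|=\sup\{|\chi(g)-1|:\chi\in U^\circ\}$. If $g,2g,\ldots,ng\in U$, then $|\arg\chi(g)|\leq\pi/2n$ for $\chi\in U^\circ$, so $|g|\leq2/n$. Hence $|\cdot|$ is continuous. It is a length whose unit ball lies in $U$, and these lengths form a basic family.

Take the data of Remark 2.4 for $U$, with $c=1$ and $m>3/\theta$. Let $p$ be the gauge of $Z$, a seminorm on the span of $Z$. By the preceding paragraph, $|\phi(z)|\leq1/n$ whenever $z\in K$ and $p(z)<1/2n$.

We have $p\leq1$ on $Y$. For $0<s<1$, the set $Y$ is within $p$-distance $s$ of the ball of radius $2$ in a subspace of dimension at most $s^{-1/m}$. That ball is covered by $(5/s)^{s^{-1/m}}$ balls of radius $s$. Taking $s=n^{-3}$, we cover $nY$ by $\exp O(n^{3/m}\log n)$ sets of $p$-diameter at most $4n^{-2}$. For $V=\phi(K\cap Y)$ we have $V^{(n)}\subset\phi(K\cap nY)$, and (ii) follows.

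(ii) $\Rightarrow$ (iii) is clear, (iii) $\Rightarrow$ (iv) is Lemma 5.1, and (iv) $\Rightarrow$ (v) is Theorem 3.1.

(v) $\Rightarrow$ (i) : Let $U$, $c$ and $m$ be given. As in (5), there is a real continuous positive definite function $\psi$ which vanishes outside $U$ and has $\psi(0)=1$. Bochner's theorem for the discrete group $G$ gives

$$\psi(g)=\int\operatorname{Re}\chi(g)\,d\nu(\chi),$$

where $\nu$ is a probability measure on the compact group of all characters. Apply Theorem 4.2 to the image of $\nu$ under $\chi\mapsto\operatorname{Re}\chi\in\mathcal D$. Since $|\chi-1|^2=2(1-\operatorname{Re}\chi)$, we obtain a compact equicontinuous set $\mathcal K$ of characters with $\nu(\mathcal K)\geq\frac9{10}$.

Choose a neighbourhood $W$ such that $|\arg\chi(g)|\leq1$ for $g\in W$ and $\chi\in\mathcal K$. The formula $(\iota g)(\chi)=\arg\chi(g)$ defines a locally additive map of $W$ into the unit ball of the real space $\mathcal H=L^2(\mathcal K,\nu)$. For $w_i\in W$ and $k_i\in\mathbb Z$,

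$$\Big\|\sum k_i\,\iota w_i\Big\|\leq\tfrac12\quad\text{implies}\quad\sum k_iw_i\in U. \qquad \ldots(6)$$

Indeed, the inequality $\cos t\geq1-t^2/2$ gives $\psi(\sum k_iw_i)\geq\frac9{10}-\frac18-\frac1{10}>0$.

Apply Lemma 5.2 successively $2m$ times. We get $\iota=S\iota'$ on a neighbourhood $W'$, where $S$ is a product of $2m$ operators of Hilbert–Schmidt norm at most $1$. Hölder's inequality for singular values gives $\sum_k s_k(S)^{1/m}\leq1$, so $s_k(S)\leq k^{-m}$. By local additivity we may shrink $W'$ so that $\|\iota'\|\leq c/2$ on it.

Let $E$ be the real vector space with basis $W'$, and let $K$ be the subgroup generated by this basis. Let $\phi:K\to G$ be the natural homomorphism, and let $\Lambda:E\to\mathcal H$ be the linear map which agrees with $\iota'$ on the basis. Put

$$Y=\{z:\|\Lambda z\|\leq c/2\},\qquad Z=\{z:\|S\Lambda z\|\leq\tfrac12\}.$$

Then $\phi(K\cap Y)\supset W'$, and $\phi(K\cap Z)\subset U$ by (6). The restriction of $S$ to the closure of $\Lambda E$ also has $k$-th singular value at most $k^{-m}$. Approximating its first $k-1$ singular vectors by elements of $\Lambda E$, we obtain $d_k(Y,Z)\leq ck^{-m}$. Hence $G$ is nuclear.

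Condition (iii) makes no mention of characters, yet it provides enough of them for the following analogue of Proposition 3.3 of Kulkarni[9].

*Corollary 5.4*—Let $G$ be an abelian group satisfying (iii). Then every bounded continuous solution of (A) on a subgroup of $G$ extends to a bounded continuous solution on $G$.

PROOF : By Theorem 3.1 of Kulkarni[9], a non-zero solution of this kind is the real part of a continuous character. That character extends to $G$ by Theorem 5.3 and Remark 2.4.

## 6. EXAMPLES

*Remark 6.1* : The restriction of a slow length to a subgroup is slow. The maximum of slow lengths on finitely many factors of a product is also slow. Hence slow growth passes to subgroups and to arbitrary direct products.

Locally compact groups are of slow growth. By the Gleason–Yamabe theorem (see Tao[17]), every neighbourhood contains a compact normal subgroup $N$ of an open subgroup $G'$ such that $G'/N$ is a Lie group. On $G'$ take a large multiple of a left invariant Riemannian distance from $gN$ to $N$, truncated at $2$, and off $G'$ take the value $2$. The unit ball of this length is covered by polynomially many sets of diameter $1/n$.

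The class also contains infinite-dimensional non-abelian groups.

*Proposition 6.2*—For a closed manifold $M$, the group $\operatorname{Diff}^\infty(M)$ is of slow growth.

PROOF : Let $D=\dim M$, embed $M$ in a Euclidean space, and fix $k>4D$. Give $C^k(M)$ the norm $\sum_{l\leq k}\sup|\nabla^lu|$, and let $g^*$ be the operator $u\mapsto u\circ g$. For $\lambda\geq1$ put

$$|g|=\lambda\Big(\sup_x\operatorname{dist}(x,gx)+\log\max\big(\|g^*\|,\|(g^{-1})^*\|\big)\Big).$$

The chain rule gives $|g|=O(\|g-\mathrm{id}\|_{C^k})$ near the identity, so this is a length. Its balls are bounded in $C^k$. By interpolation between $C^0$ and $C^k$, these lengths form a basic family as $k$ and $\lambda$ increase.

Let $V$ be a symmetric neighbourhood which is bounded in $C^{2k}$, and let $g=v_1\cdots v_n\in B(n,1)$. The maps $g_i=v_{n-i+1}\cdots v_n$ have length at most $2$. Fix a finite atlas with compact pieces covering $M$. For $x\in M$, read the $2k$-jet of $g_i$ at $x$ in these charts, translated to be centred at $x$ and $g_ix$. This gives elements $a_i$ of the Lie group $\mathcal J$ of invertible $2k$-jets at $0\in\mathbb R^D$. We have $a_0=\mathrm{id}$ and $a_i=b_ia_{i-1}$, with all $b_i$ in a fixed compact set.

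Let $s_i\in\mathcal J$ be the Taylor polynomial of $a_i$ of degree $k$. The $s_i$ lie in a fixed compact set, because $|g_i|\leq2$. Hence so do the elements $c_i=s_i^{-1}b_is_{i-1}$, which agree with the identity up to order $k$. Moreover, $a_n=s_nc_n\cdots c_1$.

Conjugation by the dilation with ratio $n^{-1/k}$ multiplies coefficients of degree $l$ by $n^{-(l-1)/k}$. It brings every $c_i$ within $O(1/n)$ of the identity, so it brings $a_n$ into a fixed compact set. Therefore

$$\|g\|_{C^l}=O(n^{(l-1)/k})\qquad(1\leq l\leq2k).$$

The same argument applies to $g^{-1}$. In particular, $\|g\|_{C^{2k}}=O(n^2)$ and $\|g^{-1}\|_{C^{k+1}}=O(n)$.

By Kolmogorov and Tikhomirov[8], a ball of radius $\rho$ in $C^{2k}(M)$ is covered by $\exp O((\rho/r)^{D/k})$ sets of $C^k$-diameter $r$. So $B(n,1)$ splits into $\exp O(n^{4D/k})$ sets of $C^k$-diameter $n^{-2}$. For $g,h$ in one of these sets, the chain rule gives

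$$\|g^{-1}h-\mathrm{id}\|_{C^k}=O\big(\|g^{-1}\|_{C^{k+1}}\|h-g\|_{C^k}\big)=O(1/n).$$

Since $4D/k<1$, the length is slow.

*Remark 6.3* : We do not know whether, for non-abelian groups, a covering of $B(n,1)$ by $C^n$ sets of diameter $1/n$, for a basic family of lengths, implies (H). The bound $\exp(n^{1+\epsilon})$ does not, even if $G$ is abelian and the bound is available for every $\epsilon>0$. Nor is it enough to cover $V$ itself by $\exp(n^\epsilon)$ sets of diameter $1/n$, as in Mityagin's criterion. One group shows both facts.

*Counter example* : Let $w$ denote Hamming weight. Let $G$ consist of all $x=(x_j)\in\prod_{j\geq1}(\mathbb Z/2)^{2^j}$ such that $2^{-j/k}w(x_j)\to0$ for every $k\in\mathbb N$. The lengths

$$|x|_k=k\sup_j2^{-j/k}w(x_j)$$

form a basic family for a Polish group topology.

Fix $k$, take $l\geq2k$, and let $V=\{|x|_l\leq1\}$. Every $x\in V^{(n)}$ satisfies $w(x_j)\leq n2^{j/l}$. So the coordinates with $2^{j/2k}\geq2kn^2$ contribute at most $1/n$ to the $|\cdot|_k$-distance between two points of $V^{(n)}$.

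There are $O(\log n)$ other coordinates. For each of them $2^{j/l}=O(n^{4k/l})$, and $x_j$ takes at most $(2^j+1)^{n2^{j/l}}$ values. Hence $V^{(n)}$ is covered by $\exp O(n^{1+4k/l}\log^2n)$ sets of diameter $1/n$. Likewise, $V$ is covered by $\exp O(n^{4k/l}\log^2n)$ such sets. If $4k/l<\epsilon$, these numbers are eventually at most $\exp(n^{1+\epsilon})$ and $\exp(n^\epsilon)$.

Every character of $G$ takes only the values $\pm1$, so every quasi-convex neighbourhood is a subgroup. An open subgroup contains the basis vectors of the $j$-th factor for all large $j$, and hence the whole of that factor. But $\{|x|_2\leq1\}$ contains no whole factor. Thus $G$ is not nuclear, by Remark 2.4, and it does not satisfy (H), by Theorem 5.3.
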